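\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Bern}{\mathtt{Bern}}
\newcommand{\rev}{\texttt{\upshape Review}}
\newcommand{\rr}{\texttt{\upshape Review-Repair}}
\newcommand{\hedge}{\texttt{\upshape Hedge}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Incentive-Compatible Online Learning\\ Beyond the Best Fixed Expert}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning from forward-looking experts, who may misreport today in order to be selected on any later round. Exactly incentive-compatible no-regret algorithms are known when every expert answers every question and the benchmark is the best fixed expert. We remove both restrictions. Take $K$ experts who may be absent on arbitrary rounds, $N$ policies that choose an expert from side information, and $G$ overlapping groups of rounds. For every $\alpha\in(0,1/2]$ we give an exactly incentive-compatible algorithm whose regret to every policy on every group is at most $(KG\ln(NT))^{O(1/\alpha)}\,T^{1/2+\alpha}$. In particular, one can learn truthfully from $T^{o(1)}$ sleeping experts with regret $T^{1/2+o(1)}$, and the exponent $1/2$ is optimal. A simpler algorithm handles any finite family of wide-range regret constraints, including swap regret, at rate $T^{3/4}$. Both algorithms exploit the fact that a truthful expert does not expect to be statistically refuted. Finally, we show that every algorithm that is incentive-compatible for forward-looking experts has linear regret to the best weighted average of the forecasts.
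\end{abstract}

\section{Introduction}

A learner predicts $T$ binary events by following one of $K$ experts on each round, and the experts want to be followed. Freeman, Pennock, Podimata, and Vaughan~\cite{FPPV20} asked whether the learner can have no regret while making truthful reporting optimal. They solved this problem for myopic experts, who care only about the next round, and posed it for forward-looking experts, who may care about any later round. Komiyama, Mehta, and Mortazavi~\cite{KMM25} then obtained regret $O(\sqrt{KT}\log T)$ for forward-looking experts.

These results compare the learner with a single expert who is always available. Real forecasters specialize. In one of the datasets of~\cite{FPPV20}, only 302 of 15,702 participants predicted every game, and the experiments were confined to those 302. Without incentives, online learning deals with specialization easily. A learner can compete with each expert on the rounds when he is awake~\cite{FSSW97}, with the best ranking of the experts~\cite{KNS10}, or with a large class of policies for deciding whom to trust, and can do so on many groups of rounds at once~\cite{L03,BM07}.

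With incentives, a new difficulty appears. Against a fixed expert, standard algorithms reward accuracy, and truthfulness fails only through small distortions~\cite{FGTW21}. A learner who generalizes across questions can instead reward \emph{inaccuracy}: an expert who fails on one kind of question may be taken for a specialist in another (Example~\ref{ex:sandbag}). One can avoid this by running a separate truthful algorithm for each kind of question. For sleeping experts, however, this gives a bound of order $\sqrt{2^KT}$, and with unrestricted side information it gives nothing.

We show that exact incentive compatibility, in the forward-looking sense of~\cite{FPPV20}, can be combined with all of these benchmarks. Our approach is to divide time into blocks and to hold a statistical \emph{review} in each block. As long as some awake expert has not been refuted in the current block, the learner follows such an expert. This costs little, precisely because he has not been refuted. Once every awake expert has been refuted, the learner may follow an arbitrarily manipulable rule trained on earlier blocks. A truthful expert expects to survive every future review, so he has almost no interest in manipulating that rule. A tiny wager removes the interest that remains.

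One level of reviews gives regret $O(K^2T^{3/4}\sqrt{K+\ln(NT)})$ for any $N$ wide-range regret constraints (Theorem~\ref{thm:wide}). Our main result, Theorem~\ref{thm:main}, nests reviews at several time scales. Its regret to each of $N$ policies on each of $G$ groups is at most
\[
\sqrt T\cdot\exp\Big(O\Big(\sqrt{\ln T\cdot\ln\big(KG\ln(NT)\big)}\Big)\Big).
\]
So incentives do not change the exponent of $T$ whenever $K$, $G$, and $\ln N$ are $T^{o(1)}$. In contrast, Freeman et al.\ also suggested competing with the best fixed weighted average of the forecasts. For forward-looking experts, we show that this is impossible (Theorem~\ref{thm:pool}).

Our upper bounds are information-theoretic: the algorithms take time exponential in $K$ and $G$. We also treat availability as exogenous, so experts choose what to report but not when to sleep.

\paragraph{Related Work.}
Roughgarden and Schrijvers~\cite{RS17} studied experts who care about unnormalized weights. In the model of~\cite{FPPV20}, Frongillo et al.~\cite{FGTW21} obtained approximate truthfulness for forward-looking experts, and Sadeghi and Fazel~\cite{SF23} considered selecting several experts per round. The closest work is~\cite{KMM25}, which builds on the event lotteries of Witkowski et al.~\cite{WFVPK23}; we borrow its penalty lottery. Those two papers use a stronger incentive notion, under which an expert may believe that his rivals know more than he does. Our upper bounds are for the definition of~\cite{FPPV20}, and we do not claim them for the stronger notion.

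In repeated contracting, Collina, Gupta, and Roth~\cite{CGR24} showed that the swap regret algorithm of~\cite{BM07} is not monotone in an agent's performance. They also identified monotone alternatives, whose guarantees need a horizon exponential in the inverse of the average regret. We require only a weaker form of monotonicity. Blum and Lykouris~\cite{BL20} studied a different incentive problem for sleeping experts, in which groups may hide their predictors.

Several of our tools have earlier sources. Reviews are in the spirit of Radner's review strategies~\cite{R85} and of comparative tests of experts~\cite{AW08}. Our repair step pursues the same goal as the algorithms of~\cite{EKMW08,KP11}, which have almost no regret to one designated baseline. Log-barrier weights were used to combine learning algorithms in~\cite{ALNS17}.

\section{Model and Preliminaries}\label{sec:model}

There are $K\ge2$ experts and $T\ge3$ rounds. Round $t$ begins with a context $x_t$, which specifies the index $t$, a nonempty set $S_t\subseteq[K]$ of awake experts, and any other side information. The learner chooses a distribution $\pi_t$ on $S_t$ as a function of $x_t$ and the history. Each $i\in S_t$ has a belief $b_{i,t}\in[0,1]$ and reports $p_{i,t}\in[0,1]$. The learner follows an expert drawn from $\pi_t$, the outcome $r_t\in\{0,1\}$ is revealed, and expert $i$ has loss $\ell_{i,t}=\ell(p_{i,t},r_t)\in[0,1]$. The loss is \emph{proper}: $\E_{r\sim\Bern(b)}[\ell(p,r)]$ is minimized at $p=b$.

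For a function $u$ of the context, write $u_t=u(x_t)$. A \emph{comparison} is a pair $(u,\varphi)$ of such functions, where $u_t\in[0,1]$ and $\varphi_t$ is a map from $S_t$ to itself. Its regret is
\[
R(u,\varphi)=\sum_{t\in[T]}u_t\sum_{i\in S_t}\pi_{i,t}\big(\ell_{i,t}-\ell_{\varphi_t(i),t}\big).
\]
This is the wide-range regret of~\cite{L03,BM07}. A \emph{policy} $f$ names one expert $f_t\in S_t$, and we identify it with the constant map. A \emph{group} is a function $g$ with $g_t\in[0,1]$, so $R(g,f)$ is the regret to $f$ on $g$. Our upper bounds hold for every sequence of contexts, reports, and outcomes.

The following is Definition D.1 of~\cite{FPPV20}, imposed for every sequence of contexts.

\begin{definition}[Incentive Compatibility]\label{def:ic}
Fix the contexts, an expert $i$, rounds $t_0<t$, the history before $t_0$, and the other experts' reports. Let the outcomes $r_s\sim\Bern(b_{i,s})$, $t_0\le s<t$, be independent. An algorithm is \emph{incentive-compatible for forward-looking experts} if, for all such choices and all beliefs, $\E[\pi_{i,t}]$ is maximized over $i$'s reports in these rounds by $p_{i,s}=b_{i,s}$.
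\end{definition}

Standard algorithms are far from satisfying this.

\begin{example}\label{ex:sandbag}
Consider two experts, two topics, and quadratic loss. Run $\hedge$ with step size $\eta$ over the two policies that assign the topics to different experts. Suppose that the first $n$ rounds concern the first topic, expert 1 is sure of their outcomes, and expert 2 reports $1/2$. Round $n+1$ concerns the second topic. If expert 1 is truthful, then $\pi_{1,n+1}\le e^{-\eta n/4}$. If he reports the opposite of his beliefs, then $\pi_{1,n+1}\ge1-e^{-3\eta n/4}$.
\end{example}

We first reduce the design problem to a combinatorial one. A \emph{penalty sequence} $z$ has entries $z_t\in\{0\}\cup\{e_i:i\in S_t\}$, where $e_i$ is the $i$th unit vector. A \emph{selector} is a randomized rule that picks $I_t\in S_t$ from $x_1,\dots,x_t$ and $z_1,\dots,z_{t-1}$. Its regret on $z$ for $(u,\varphi)$ is $\E\sum_tu_t(z_{I_t,t}-z_{\varphi_t(I_t),t})$. Random penalties \emph{favor} $i$ if they are independent across rounds and $\E z_{i,s}\le\E z_{k,s}$ whenever $i,k\in S_s$. Throughout, $\delta=1/(4T^2)$.

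\begin{definition}\label{def:mono}
A selector is \emph{nearly monotone} if
\[
\Pr[I_t=i\mid z_s=e_i]\le\Pr[I_t=i\mid z_s=0]+\delta
\]
for all contexts, all $s<t$ and $i\in S_s$, all fixed $z_1,\dots,z_{s-1}$, and all random $z_{s+1},\dots,z_{t-1}$ that favor $i$.
\end{definition}

A selector induces a learning algorithm as follows. For each past round $s$, independently let $z_s=e_i$ with probability $\ell_{i,s}/K$ for each $i\in S_s$, and $z_s=0$ otherwise. For $i\in S_t$, set
\begin{equation}\label{eq:induced}
\pi_{i,t}=\Big(1-\frac1T\Big)\Pr[I_t=i]+\frac1T\cdot\frac1{|S_t|}\Big(1-\bar\ell_{i,t}+\frac1{|S_t|}\sum_{j\in S_t}\bar\ell_{j,t}\Big),
\qquad
\bar\ell_{j,t}=\frac1T\sum_{s<t:\,j\in S_s}\ell_{j,s}.
\end{equation}
The probability is over both the penalties and the selector, so $\pi_t$ is a deterministic function of the history. The second term is a weighted score wagering mechanism~\cite{L08} with total wager $1/T$. It is nonnegative and sums to $1/T$, so $\pi_t$ is a valid distribution.

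\begin{lemma}\label{lem:reduction}
The algorithm induced by a nearly monotone selector is incentive-compatible for forward-looking experts. If the selector has regret at most $\rho$ for $(u,\varphi)$ on every $z$, then $R(u,\varphi)\le K\rho+1$.
\end{lemma}

\begin{proof}
We replace expert $i$'s reports by his beliefs one at a time, starting from the last. It suffices to show that a misreport in round $s$ does not increase $\E[\pi_{i,t}]$ when all his later reports are truthful. If $i\notin S_t$ or $|S_t|=1$, then $\pi_{i,t}$ is constant. Otherwise, let $\Delta\ge0$ be the increase in his expected loss in round $s$.

Under his beliefs the penalties are independent across rounds. By properness, those after round $s$ favor $i$. The misreport only moves probability $\Delta/K$ from $z_s=0$ to $z_s=e_i$, so it increases the expected first term of~\eqref{eq:induced} by at most $\delta\Delta/K=\Delta/(4KT^2)$. It decreases the expected second term by
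\[
\frac{\Delta}{T^2|S_t|}\Big(1-\frac1{|S_t|}\Big)\ge\frac{\Delta}{2KT^2}.
\]
Hence the misreport does not help, and it strictly hurts if $\Delta>0$.

For the regret, fix the losses. Since $I_t$ is independent of $z_t$, we have $\E[z_{I_t,t}-z_{\varphi_t(I_t),t}]=\E[\ell_{I_t,t}-\ell_{\varphi_t(I_t),t}]/K$. The first term of~\eqref{eq:induced} therefore contributes at most $K\rho$, and the second at most $1$.
\end{proof}

\section{The Wide-Range Setting}\label{sec:wide}

In this section we introduce reviews and use them to handle an arbitrary list of comparisons.

Let $B$ be a block of at most $n$ consecutive rounds, and let $\cC$ be a list of at most $C$ comparisons. Put
\[
\tau=\sqrt{2n\ln(2^KT^2C/\delta)},\qquad\kappa=K^2(\tau+1).
\]
In the \emph{review of $B$ against $\cC$}, expert $i$ is \emph{refuted} at round $t\in B$ if there are $(u,\varphi)\in\cC$, $U\subseteq[K]$, and an interval $I\subseteq B$ ending before $t$ such that
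\begin{equation}\label{eq:refute}
\sum_{s\in I}u_s\,\1[i=\min(S_s\cap U)]\,\big(z_{i,s}-z_{\varphi_s(i),s}\big)>\tau.
\end{equation}
The indicator is zero if $S_s\cap U$ is empty. Let $U_t$ be the set of experts who are not refuted at $t$. It starts at $[K]$ and shrinks during the block. If $S_t\cap U_t\ne\emptyset$, round $t$ is \emph{reserved} for the expert $o_t=\min(S_t\cap U_t)$. Otherwise it is \emph{open}.

\begin{lemma}[Reviews]\label{lem:review}
Every review has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $(u,\varphi)\in\cC$ and every interval $I\subseteq B$,
\[
\sum_{t\in I\text{ reserved}}u_t\big(z_{o_t,t}-z_{\varphi_t(o_t),t}\big)\le\kappa.
\]
\item Suppose that one penalty $z_s=e_i$ is changed to $0$. A round that was reserved for $i$ remains so. A round that was open either remains open or becomes reserved for $i$.
\item If the penalties in $B$ before round $t$ favor $i$, then $\Pr[i\notin U_t]\le\delta$.
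\end{enumerate}
\end{lemma}

\begin{proof}
(a) The reserved rounds of $I$ lie in at most $K$ intervals, on each of which $U_t$ equals a fixed nonempty set $U$. Each $i\in U$ is unrefuted at the last round of that interval. So the rounds of the interval that are reserved for $i$ contribute at most $\tau+1$.

(b) The change weakly decreases every sum~\eqref{eq:refute} for expert $i$ and weakly increases every such sum for the other experts. Thus $i$ cannot leave $U_t$, and nobody else can enter it.

(c) Each sum~\eqref{eq:refute} has at most $n$ independent terms in $[-1,1]$ with nonpositive means. By Hoeffding's inequality, it exceeds $\tau$ with probability at most $e^{-\tau^2/(2n)}$. There are at most $2^KT^2C$ sums.
\end{proof}

Given a list $\cC$ of $N\ge2$ comparisons, the selector $\rev$ splits the horizon into $M=\lceil T/n\rceil$ blocks of length at most $n=\lceil K^2\sqrt T\rceil$. It keeps a distribution $w$ on $\cC$, initially uniform, and treats each block $B$ as follows.
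\begin{enumerate}
\item Review $B$ against $\cC$. On a reserved round, select $o_t$.
\item On an open round, consider the Markov chain on $S_t$ that draws $(u,\varphi)\sim w$ and then moves from $j$ to $\varphi_t(j)$ with probability $u_t$, staying at $j$ otherwise. As in~\cite{BM07}, select from a stationary distribution $q_t$, chosen as a function of $w$ and $x_t$.
\item After the block, multiply $w(u,\varphi)$ by $e^{\eta y(u,\varphi)}$ and normalize, where $\eta=\sqrt{2\ln N/(Mn^2)}$ and
\[
y(u,\varphi)=\sum_{t\in B\text{ open}}u_t\sum_{j\in S_t}q_{j,t}\big(z_{j,t}-z_{\varphi_t(j),t}\big).
\]
\end{enumerate}

\begin{theorem}\label{thm:wide}
The algorithm induced by $\rev$ is incentive-compatible for forward-looking experts, and every $(u,\varphi)\in\cC$ satisfies
\[
R(u,\varphi)=O\Big(K^2\,T^{3/4}\sqrt{K+\ln(NT)}\Big).
\]
\end{theorem}

\begin{proof}
We verify Definition~\ref{def:mono}, where we may assume $i\in S_t$. If $s$ and $t$ lie in the same block, then $w$ does not depend on $z_s$. By Lemma~\ref{lem:review}(b), changing $z_s$ from $e_i$ to $0$ cannot lower the probability of selecting $i$. If $s$ lies in an earlier block, then $U_t$ does not depend on $z_s$. By Lemma~\ref{lem:review}(c), $U_t$ contains $i$ with probability at least $1-\delta$. In that event round $t$ is reserved, and $I_t$ does not depend on $z_s$. So $\rev$ is nearly monotone.

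For the regret we may assume $n\le T$, as the bound is otherwise trivial. Then $M\le2T/n$. Reserved rounds contribute at most $M\kappa$. By stationarity $\langle w,y\rangle=0$ in each block, and $|y(u,\varphi)|\le n$. By Hoeffding's lemma, each block multiplies the total unnormalized weight by at most $e^{\eta^2n^2/2}$. Open rounds therefore contribute at most $(\ln N)/\eta+\eta Mn^2/2=n\sqrt{2M\ln N}$. Both contributions are $O(KT^{3/4}\sqrt{K+\ln(NT)})$, and Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

For example, when all experts are awake, taking all $K^K$ maps $\varphi$ gives swap regret $\mathrm{poly}(K)\,T^{3/4}\sqrt{\ln T}$.

\section{The Specialist Setting}\label{sec:main}

The rate $T^{3/4}$ comes from a conflict. Short blocks make reviews expensive, while long blocks leave the learner following a stale recommendation for a long time. We resolve it for policies and groups by using long blocks and \emph{repairing} a recommendation as soon as it proves bad. The repair hands control to a copy of the same algorithm at a shorter time scale.

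\begin{theorem}\label{thm:main}
Fix $G$ groups and $N$ policies, and let $Q=KG\ln(NT)$. For every integer $m\ge1$, there is an algorithm that is incentive-compatible for forward-looking experts and satisfies
\[
R(g,f)\le Q^{O(m)}\,T^{\frac12+\frac1{2m}}
\]
for each of the groups $g$ and policies $f$. The implied constant is absolute. For a suitable $m$, the regret is at most $\sqrt T\exp\big(O(\sqrt{\ln T\ln Q})\big)$.
\end{theorem}

For sleeping experts, take the $K!$ policies that follow the first awake expert in a fixed ranking. Take as groups the set of all rounds and the $K$ sets $\{t:i\in S_t\}$. The theorem then bounds both the specialist regret of~\cite{FSSW97} and the ranking regret of~\cite{KNS10} by $(K\ln T)^{O(m)}T^{1/2+1/(2m)}$. The exponent $1/2$ cannot be improved even without incentives: two experts who report $0$ and $1$ on fair coin flips force regret $\Omega(\sqrt T)$ under quadratic loss.

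\subsection{The Algorithm}

Let $M=\lceil T^{1/m}\rceil$. The selector $\rr$ is a tree of \emph{instances}. An instance of depth $d$ runs on at most $M^d$ consecutive rounds. Its \emph{parameters}, fixed when it is created, are groups $g_1,\dots,g_G$, a list $\cF$ of policies, and a list $\cM$ of \emph{masks}, which are $\{0,1\}$-valued functions of the context.

Masks tell an instance which rounds it is responsible for. Before each round $t$, its parent announces a mask $\mu^{(t)}\in\cM$, using only earlier penalties. The announced masks are pointwise nondecreasing in $t$. Write $\chi_t=\mu^{(t)}(x_t)$, and call round $t$ \emph{counted} if $\chi_t=1$.

The root has depth $m$, the given groups and policies, and the constant mask $1$. An instance of depth $0$ selects $\min S_t$. An instance of depth $d\ge1$ splits its rounds into at most $M$ blocks of length at most $n=M^{d-1}$. We describe one block $B$; the constants $\lambda,\Theta,\Lambda$ are set below.

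A \emph{patch} of $f\in\cF$ is a policy that agrees with some $f'\in\cF$ on $\{t\in I:S_t\cap U=\emptyset\}$ and with $f$ elsewhere, for some interval $I\subseteq B$ and some $U\subseteq[K]$. On $B$, every member of $\cF$ is a patch of $f$.

\paragraph{Start of the block.}
Let $\hat\mu$ be the mask announced for the first round of $B$. From the earlier blocks, the instance has a positive distribution $w$ on $[G]$ and distributions $v_1,\dots,v_G$ on $\cF$. Put
\[
\hat w_a=\frac{\lceil Tw_a\rceil}{T},\qquad
q_{a,t}=\frac{\hat w_ag_{a,t}}{\sum_{a'}\hat w_{a'}g_{a',t}},
\]
with $q_t$ uniform if the denominator is zero. For each triple $(a,f,j)\in[G]\times\cF\times[K]$, create a child of depth $d-1$. Its policies are the patches of $f$, and its groups are
\[
h_{a',t}=g_{a,t}\,q_{a',t}\,\1[f_t=j],\qquad a'\in[G].
\]
The triple also gets an independent threshold $\theta=\max\{0,\Theta-\lambda\zeta\}$, where $\zeta$ is exponential with mean $1$. The \emph{evidence} against the triple at round $t$ is
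\begin{equation}\label{eq:evidence}
D_t=\max_{a'\in[G]}\ \max_{f''\text{ a patch of }f}\ \sum_{s\in B,\ s<t}\hat\mu_s\,h_{a',s}\big(z_{j,s}-z_{f''_s,s}\big).
\end{equation}
The evidence starts at $0$ and grows by at most $1$ per round. It never decreases, because the interval of a patch can be truncated.

\paragraph{The review.}
Review $B$ against all comparisons $(\mu h_{a'},f'')$. Here $\mu\in\cM$, the triple $(a,f,j)$, the index $a'$, and the patch $f''$ of $f$ are arbitrary, and $\hat w$ ranges over \emph{all} of $\{1/T,2/T,\dots,1\}^G$. This list depends only on $B$ and the parameters of the instance. In particular, it does not depend on what the instance learned in earlier blocks.

\paragraph{Round $t$.}
To the child of each triple, announce the mask
\begin{equation}\label{eq:mask}
x\ \longmapsto\ \mu^{(t)}(x)\cdot\1[S(x)\cap U_t=\emptyset]\cdot
\begin{cases}1&\text{if }D_t\ge\theta,\\ 1-\hat\mu(x)&\text{otherwise,}\end{cases}
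\end{equation}
where $S(x)$ is the awake set of $x$. The child's list of masks consists of the at most $2^{K+1}|\cM|$ possibilities for~\eqref{eq:mask} given $\hat\mu$. Draw $a\sim q_t$ and $f\sim v_a$, and let $j=f_t$. Then:
\begin{enumerate}
\item If the round is reserved, select $o_t$.
\item Otherwise, if $\hat\mu_t=1$ and the triple $(a,f,j)$ has $D_t<\theta$, select $j$.
\item Otherwise, select the expert chosen by the child of $(a,f,j)$.
\end{enumerate}

\paragraph{End of the block.}
For each $a\in[G]$ and $f\in\cF$, compute
\begin{align*}
L_a(f)&=\sum_{t\in B}\chi_tg_{a,t}z_{f_t,t},&
L_a^*&=\min_{f\in\cF}L_a(f),&
\tilde L_a(f)&=\min\{L_a(f),L_a^*+\Lambda\},\\
\hat L_a&=\E\sum_{t\in B}\chi_tg_{a,t}z_{I_t,t},&
y_a&=\hat L_a-\langle v_a,\tilde L_a\rangle.
\end{align*}
The expectation is over the thresholds, draws, and children of this block, with the penalties and the parent's announcements held fixed. Update $v_a$ by $\hedge$, started from the uniform distribution, with losses $\tilde L_a-L_a^*\in[0,\Lambda]$. With $Y$ the sum of the vectors $y$ so far (initially $0$), let $w$ attain the maximum in
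\begin{equation}\label{eq:barrier}
\Psi(Y)=\max_{w}\Big\{\langle w,Y\rangle+\frac1\eta\sum_{a}\ln w_a\Big\},
\qquad\eta=\frac1{2G(\Lambda+1)\sqrt M},
\end{equation}
where $w$ ranges over distributions on $[G]$.

\paragraph{Constants.}
The masks~\eqref{eq:mask} are nondecreasing, and they change at most $K+1$ more times than the masks $\mu^{(t)}$ do. Hence every instance sees at most $J=m(K+1)$ changes of mask and has $|\cM|\le2^J$. It has at most $\bar N=N(2^KT^2)^m$ policies, and its reviews use at most $C=2^JT^GG^2K\bar N^2$ comparisons.

Set $\rho_0=1$. At depth $d\ge1$, let $\kappa$ be as in Section~\ref{sec:wide} for this $C$ and $n=M^{d-1}$, and define
\begin{gather}
\lambda=G\rho_{d-1}+1,\qquad\Theta=\lambda\ln\lambda,\qquad\varepsilon=K\big((G+1)\kappa+1\big),\notag\\
\Lambda=GK\big(K(\Theta+1)+\rho_{d-1}+(J+1)\kappa\big),\notag\\
\rho_d=\min\Big\{T,\ MG(\varepsilon+1)+(\Lambda+1)\Big(JG+5G^2\sqrt M\ln(GT)+\sqrt{M\ln\bar N}\Big)\Big\}.\label{eq:rho}
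\end{gather}

\subsection{Incentives}

\begin{lemma}\label{lem:mono}
$\rr$ is nearly monotone.
\end{lemma}

\begin{proof}
Fix $i$ and $s<t$ as in Definition~\ref{def:mono}; we may assume $i\in S_t$. Compare two runs with the same internal randomness and the same penalties, except that $z_s=e_i$ in the first and $z_s=0$ in the second.

Start at the root. As long as $s$ and $t$ lie in the same block of the current instance, move to the child of the triple drawn at round $t$. Everything fixed at the start of such a block depends only on penalties before $s$, and so does the triple drawn. Hence the path, and the parameters of every instance on it, are the same in both runs and do not depend on $z_s,\dots,z_{t-1}$. Blocks at depth $1$ are single rounds, so the path ends at an instance in which $s$ precedes the block containing $t$.

The review of that block depends only on the parameters of this last instance and on penalties after $s$. By Lemma~\ref{lem:review}(c), with probability at least $1-\delta$ it leaves $i$ unrefuted at $t$. Assume this event. Round $t$ is then reserved in the last instance, which therefore selects the same expert in both runs.

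We now show, moving up the path, that an instance that selects $i$ in the first run also selects $i$ in the second. If round $t$ is reserved for $i$ in the first run, this is Lemma~\ref{lem:review}(b). Otherwise the round is open in the first run. By the same lemma, in the second run it is either reserved for $i$, and we are done, or open. So suppose it is open in both runs, and let $(a,f,j)$ be the triple drawn.

If $j=i$, the evidence~\eqref{eq:evidence} is weakly smaller in the second run. If the second run uses step 2, it selects $i$. If it uses step 3, then so does the first run, and the claim for the child applies.

If $j\ne i$, the first run must have used step 3. The evidence is weakly larger in the second run, so it also uses step 3, and again the claim for the child applies.

The claim at the root gives the inequality in Definition~\ref{def:mono}.
\end{proof}

\subsection{Regret}

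We prove by induction on $d$ that, for fixed parameters, penalties, and announcements, an instance of depth $d$ satisfies
\begin{equation}\label{eq:hyp}
\E\sum_t\chi_tg_{a,t}\big(z_{I_t,t}-z_{f_t,t}\big)\le\rho_d
\qquad\text{for all }a\in[G],\ f\in\cF.
\end{equation}
Call a block \emph{regular} if the announced mask is constant on it. The next lemma says that a repaired policy is close to every policy, and that in a regular block the repair is almost free. The important point is that $\varepsilon$ does not involve $\rho_{d-1}$.

\begin{lemma}[Repair]\label{lem:repair}
Assume~\eqref{eq:hyp} at depth $d-1$. Fix a block $B$ of an instance of depth $d$ and a pair $(a,f)$. Let $I^{a,f}_t$ be the expert selected at round $t$ if this pair is drawn.
\begin{enumerate}[label=(\alph*)]
\item For all $a'\in[G]$ and $f'\in\cF$,
$\ \E\sum_{t\in B}\chi_tg_{a,t}q_{a',t}\big(z_{I_t^{a,f},t}-z_{f'_t,t}\big)\le\Lambda/G$.
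\item If $B$ is regular, then
$\ \E\sum_{t\in B}\chi_tg_{a,t}\big(z_{I_t^{a,f},t}-z_{f_t,t}\big)\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We bound the contribution of the rounds with $f_t=j$ and then sum over $j$. Let $h$, $D$, and $\theta$ belong to the triple $(a,f,j)$. Condition on $\theta$. This fixes the announcements to the child, so~\eqref{eq:hyp} applies to it. Call a counted round with $f_t=j$ \emph{reserved}, \emph{direct}, or \emph{delegated} according as step 1, 2, or 3 applies. By~\eqref{eq:mask}, the delegated rounds are exactly the rounds with $f_t=j$ that the child counts.

(a) Split $B$ into at most $J+1$ intervals on which the announced mask is constant. By Lemma~\ref{lem:review}(a), the reserved rounds contribute at most $(J+1)\kappa$. The delegated rounds contribute at most $\rho_{d-1}$ in expectation.

If there are direct rounds, let $t_1$ be the last round with $D_{t_1}<\theta$. Since masks are nondecreasing, $\hat\mu_t=1$ implies $\chi_t=1$. So the direct rounds are exactly the open rounds $t\le t_1$ with $\hat\mu_t=1$ and $f_t=j$. They lie in at most $K$ intervals on which $U_t$ is constant. Their contribution on one such interval is one of the sums defining $D_{t_1+1}$, and $D_{t_1+1}\le\Theta+1$. Thus direct rounds contribute at most $K(\Theta+1)$. Adding the three bounds and summing over $j$ gives $\Lambda/G$.

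(b) Here $\chi_t=\hat\mu_t$, and we must bound
\[
H=\sum_{a'\in[G]}\ \sum_{t\in B}\hat\mu_th_{a',t}\big(z_{I_t^{a,f},t}-z_{j,t}\big).
\]
Let $\bar D$ be the evidence after the whole block, attained at $(a^*,f^*)$. It does not depend on $\theta$. Let $A=\{t\in B:D_t\ge\theta\}$, a suffix of $B$. No round outside $A$ is delegated, and no round inside $A$ is direct. Direct rounds contribute zero to $H$.

Suppose that $A$ is nonempty, with first round $t_0$. Then $\theta\le D_{t_0}\le\theta+1$. Each $a'\ne a^*$ contributes at most $\kappa+\rho_{d-1}$ in expectation, by comparing the reserved and delegated rounds with $f$. For $a^*$, the rounds before $A$ contribute at most $\kappa$. On $A$ we compare with $f^*$ instead, which gives an expected contribution of at most
\[
\kappa+\rho_{d-1}-\sum_{t\in A}\hat\mu_th_{a^*,t}\big(z_{j,t}-z_{f^*_t,t}\big)
\ \le\ \kappa+\rho_{d-1}-(\bar D-D_{t_0}).
\]
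Since $\lambda=G\rho_{d-1}+1$, we obtain
\begin{equation}\label{eq:harm}
\E[H\mid\theta]\le(G+1)\kappa+\1[\theta\le\bar D]\,\big(\lambda-(\bar D-\theta)\big).
\end{equation}
If $A$ is empty, then $H\le G\kappa$ and $\bar D-\theta\le1\le\lambda$, so~\eqref{eq:harm} still holds.

It remains to average over $\theta=\max\{0,\theta_0\}$, where $\theta_0=\Theta-\lambda\zeta$. As $\bar D\ge0$, the events $\theta\le\bar D$ and $\theta_0\le\bar D$ coincide. Conditional on this event, $\bar D-\theta_0$ has mean exactly $\lambda$ if $\bar D\le\Theta$, by memorylessness, and a larger mean otherwise. So the last term of~\eqref{eq:harm} has expectation at most $\E[\theta-\theta_0]=\lambda e^{-\Theta/\lambda}=1$. Summing over $j$ gives $\varepsilon$.
\end{proof}

Lemma~\ref{lem:repair} will bound only the products $w_ay_a$, and only from above. This is the reason for the log-barrier in~\eqref{eq:barrier}.

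\begin{lemma}\label{lem:barrier}
Suppose that in every block $B$ we have $w_ay_a\le\Lambda+1$ for all $a$, and $\sum_aw_ay_a\le\varepsilon_B$ for some $\varepsilon_B\ge0$. Then the final vector $Y$ satisfies
\[
\max_aY_a\le\sum_B\varepsilon_B+5G^2(\Lambda+1)\sqrt M\ln(GT).
\]
\end{lemma}

\begin{proof}
Write $\beta=\Lambda+1$ and consider one block. Let $\xi_a=\max\{w_ay_a,-G\beta\}$. Then $\sum_a\xi_a\le\varepsilon_B$, because the sum is negative if any coordinate was raised. The maximizer $w$ in~\eqref{eq:barrier} makes $Y_a+1/(\eta w_a)$ independent of $a$. So for any positive distribution $w'$, writing $\sigma_a=w'_a/w_a$,
\begin{align*}
\langle w',Y+y\rangle+\frac1\eta\sum_a\ln w'_a-\Psi(Y)
&\le\sum_a\Big(\sigma_a\xi_a+\frac{\ln\sigma_a-\sigma_a+1}{\eta}\Big)\\
&\le-\frac1\eta\sum_a\ln(1-\eta\xi_a)
\ \le\ \sum_a(\xi_a+\eta\xi_a^2).
\end{align*}
The second step maximizes over each $\sigma_a>0$. The third uses $\ln(1-x)\ge-x-x^2$ for $x\le1/2$. Hence $\Psi$ grows by at most $\varepsilon_B+\eta G^3\beta^2$ in this block, and $\Psi(0)\le0$.

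At the end, every $|Y_a|\le T$. Evaluating~\eqref{eq:barrier} at the mixture of $e_a$ and the uniform distribution with weights $1-1/T$ and $1/T$ gives $\Psi(Y)\ge Y_a-2-G\ln(GT)/\eta$. Substituting $\eta$ proves the lemma.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Incentive compatibility follows from Lemmas~\ref{lem:reduction} and~\ref{lem:mono}.

Inequality~\eqref{eq:hyp} is trivial at depth $0$. Assume it at depth $d-1$, and consider a block at depth $d$. The definition of $q$ gives $\hat w_{a'}g_{a',t}q_{a,t}=\hat w_ag_{a,t}q_{a',t}$. Hence, for every $a'$ and $f'$,
\[
\hat w_{a'}\big(\hat L_{a'}-L_{a'}(f')\big)
=\sum_a\hat w_a\sum_fv_a(f)\ \E\sum_{t\in B}\chi_tg_{a,t}q_{a',t}\big(z_{I_t^{a,f},t}-z_{f'_t,t}\big)\le\Lambda,
\]
by Lemma~\ref{lem:repair}(a) and $\hat w_a\le1$. Since $\tilde L_{a'}\ge L^*_{a'}$, it follows that $\hat w_{a'}y_{a'}\le\Lambda$.

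The same identity for $q$, summed over $a'$, gives
\[
\sum_{a'}\hat w_{a'}\hat L_{a'}=\sum_a\hat w_a\sum_fv_a(f)\ \E\sum_{t\in B}\chi_tg_{a,t}\,z_{I_t^{a,f},t}.
\]
The last expectation is at most $L_a^*+\Lambda$, by Lemma~\ref{lem:repair}(a) summed over $a'$. In a regular block it is also at most $L_a(f)+\varepsilon$, by Lemma~\ref{lem:repair}(b), and hence at most $\tilde L_a(f)+\varepsilon$. Thus $\sum_a\hat w_ay_a\le G\varepsilon$ in a regular block.

As $|y_a|\le T$, replacing $\hat w_a$ by $w_a$ changes each product by at most $1$. So Lemma~\ref{lem:barrier} applies with $\varepsilon_B=G(\varepsilon+1)$ for regular blocks and $\varepsilon_B=G(\Lambda+1)$ for the at most $J$ others.

With its step size tuned, $\hedge$ has regret at most $\Lambda\sqrt{M\ln\bar N}$ over at most $M$ steps, for at most $\bar N$ actions with losses in $[0,\Lambda]$~\cite[Theorem~2.2]{CL06}. Since $\tilde L_a\le L_a$, the left side of~\eqref{eq:hyp} is at most $Y_a+\Lambda\sqrt{M\ln\bar N}$. It is also at most $T$. By~\eqref{eq:rho}, this proves~\eqref{eq:hyp} at depth $d$.

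Finally, we solve the recursion. Since $Q\ge2$, the claimed bound is trivial for $m>\ln T$. So assume $m\le\ln T$. Then $K$, $G$, $J$, $\ln\bar N$, $\ln C$, and $\ln\lambda\le\ln(GT+1)$ are all at most $Q^{O(1)}$. At depth $d$,
\[
\kappa,\ \varepsilon\le Q^{O(1)}M^{(d-1)/2},\qquad
\Lambda\le Q^{O(1)}\big(\rho_{d-1}+M^{(d-1)/2}\big).
\]
Therefore $\rho_d\le Q^c\big(\sqrt M\rho_{d-1}+M^{(d+1)/2}\big)$ for an absolute constant $c$. By induction, $\rho_d\le(2Q^c)^dM^{(d+1)/2}$. Since $M\le2T^{1/m}$, the root has regret at most $Q^{O(m)}T^{1/2+1/(2m)}$, and Lemma~\ref{lem:reduction} gives the first bound. For the second, take $m=\lceil\sqrt{\ln T/\ln Q}\rceil$ if $Q\le T$; it is trivial if $Q>T$.
\end{proof}

\section{Pooled Predictions}\label{sec:pool}

So far, every benchmark has followed one expert per round. Suppose now that all experts are awake, the loss is quadratic, and the learner predicts $\sum_i\pi_{i,t}p_{i,t}$. Without incentives, online gradient descent has regret $O(\sqrt T)$ to the best fixed weight vector (see, e.g.,~\cite{NR21}). Freeman et al.\ showed that gradient descent is not incentive-compatible. For forward-looking experts, no other algorithm can take its place. We assume only that $\pi_t$ is a measurable function of the history.

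\begin{theorem}\label{thm:pool}
Let $K=2$. For every algorithm that is incentive-compatible for forward-looking experts, there is a sequence of beliefs and outcomes on which its regret to the best fixed weighted average is at least $T/144$.
\end{theorem}

The proof uses two distributions of a report and an outcome that no proper scoring rule can tell apart in expectation. Under $P_0$, the report $p$ is uniform on $[0,1]$ and $r\sim\Bern(p)$. Under $P_1$, with probability $1/2$ we have $p=r=1$, and otherwise $p$ is uniform and $r=0$. The next lemma follows from Savage's representation of proper scoring rules~\cite{S71}.

\begin{lemma}\label{lem:twins}
Let $\sigma(p,r)$ be bounded, and suppose that for every $b$, $\E_{r\sim\Bern(b)}[\sigma(p,r)]$ is maximized at $p=b$. Then $\E_{P_0}[\sigma]=\E_{P_1}[\sigma]$.
\end{lemma}

\begin{proof}
Let $V(b)=\E_{r\sim\Bern(b)}[\sigma(b,r)]$. This is a maximum of affine functions with bounded slopes, so it is Lipschitz, and $V'(p)=\sigma(p,1)-\sigma(p,0)$ almost everywhere. Hence $\sigma(p,0)=V(p)-pV'(p)$ almost everywhere. Integration by parts gives $\int_0^1\sigma(p,0)\,dp=2\int_0^1V-V(1)$. Since $\sigma(1,1)=V(1)$, we get $\E_{P_1}[\sigma]=\int_0^1V=\E_{P_0}[\sigma]$.
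\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let expert 2 always believe and report $0$. Draw the pairs $(p_{1,s},r_s)$ independently, either all from $P_0$ or all from $P_1$, and let expert 1's beliefs equal his reports. We claim that $\omega_t=\E[\pi_{1,t}]$ is the same in both cases.

Fix $s<t$ and any history before $s$. Let $\sigma(p,r)$ be the expectation of $\pi_{1,t}$ when round $s$ is $(p,r)$ and the later rounds are drawn from $P_0$. Conditional on the later reports, the later outcomes have exactly the law expected by an expert who believes those reports. Definition~\ref{def:ic}, averaged over the later reports, shows that $\sigma$ satisfies the hypothesis of Lemma~\ref{lem:twins}. We can therefore change rounds $t-1,t-2,\dots,1$ from $P_1$ to $P_0$, in this order, without changing $\E[\pi_{1,t}]$. This proves the claim.

Under $P_0$, weight $\omega$ on expert 1 has expected loss $\frac13(1-\omega)^2$ above that of weight $1$. Under $P_1$, it has expected loss $\frac23(\omega-\frac34)^2$ above that of weight $\frac34$. By Jensen's inequality, the two expected regrets sum to at least
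\[
\sum_{t\in[T]}\Big(\frac13(1-\omega_t)^2+\frac23\Big(\omega_t-\frac34\Big)^2\Big)\ge\frac T{72}.
\]
So some sequence has regret at least $T/144$.
\end{proof}

\section{Conclusion and Open Questions}

Forward-looking experts can be kept exactly truthful by a learner who competes with specialists, policies, and groups, with no loss in the exponent of the regret. Weighted averages of forecasts are out of reach. Several questions remain.

We do not know whether the factor $\exp(O(\sqrt{\ln T\ln Q}))$ in Theorem~\ref{thm:main} can be made polynomial in $Q$. We also do not know whether the exponent $1/2$ is attainable for swap regret, or with logarithmic dependence on the number of groups; there we have only $3/4$. Efficient algorithms, and experts who choose when to abstain, are also open. Finally, reviews rely on a truthful expert not expecting any rival to beat him. This is automatic under Definition~\ref{def:ic}, and it would be useful to know how far the assumption can be relaxed.

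\end{document}
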